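# Guarantees on the Image Motion MTF of a Single Exposure from Smear and Jitter Covariances

Claude

*Autonomous unpublished manuscript*

## I. Introduction

An optical payload delivers individual images, and each image is blurred by the path that the line of sight follows while the shutter is open. When that path is random, the modulation transfer function (MTF) changes from one exposure to the next. Pointing requirements, however, are written in terms of a few covariance matrices. Verifying such a requirement is useful to the extent that the covariances control the MTF of the images actually taken.

Covariances that account for the exposure time were developed in [1, 2]. Pittelkau and McKinley [3] split the motion into displacement, smear, and jitter and derived a statistical transfer function for each component. Seiler, Pittelkau, and Biertümpfel [4] compute the three covariances with one matrix exponential when the motion is the output of a linear time-invariant (LTI) system driven by white noise. The statistical transfer functions are averages under a model of the blur, and Gaussian jitter kernels remain in use in recent work [5, 6]. The random MTF of an individual exposure has been studied numerically for particular vibrations [7]. These results do not say what the covariances guarantee about that MTF.

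The contribution of this Note is three such guarantees. Let $a$ and $b$ be the smear and jitter contributions to the phase variance at a given spatial frequency.

1. **The exact worst case (Theorem 1).** One function $M_{\rm wc}(a,b)$, obtained from Kepler's equation, gives the best possible lower bounds on the mean and on the confidence levels of the smallest MTF in a frequency band. The motion is arbitrary, so the quadratic, cubic, exponential, and tonal motions left out of [4] are covered. For zero-mean Gaussian motion, the MTF is at least $M_{\rm wc}(9a,9b)$ throughout the band in 99.73% of exposures. This threshold is optimal when nonstationary Gaussian motion is admitted.

2. **When the statistical MTF is conservative (Theorem 2).** The product of the statistical smear and jitter MTFs is a lower bound on the $L^q$ mean of the true MTF, for every zero-mean Gaussian motion, if and only if $q\ge 7/5$. It is a lower bound up to a constant factor if and only if $q\ge1$, and the factor $0.838$ suffices. For $q<1$ every factor fails, even for stable LTI systems.

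3. **Individual exposures at any frequency (Theorem 3).** For zero-mean stationary Gaussian motion and a fixed confidence level, the MTF at a given frequency is at least $(1+a)^{-1/2}\exp[-O((1+b)\log(2+b))]$. The constant does not depend on the order, damping, or bandwidth of the system. The smear factor has the optimal order, and the result is false without stationarity.

Several ideas are borrowed. The cosine bound contained in Theorem 1 is the Mandelstam–Tamm inequality for characteristic functions [8]. The Gaussian confidence level uses a theorem of Székely and Bakirov [9, 10]. Theorem 2 uses the Gaussian test channel of rate–distortion theory [11]. Theorem 3 combines localization [12] with a minimum modulus estimate [13], following an approach of Nazarov, Sodin, and Volberg [14]. Density bounds for a related random integral, imaginary multiplicative chaos, are proved in [15] for nondegenerate log-correlated fields. No nondegeneracy is assumed here.

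Section II defines the motion, the covariances, and the MTF. Sections III–V prove the three theorems, and Section VI gives two examples. One lemma is proved in the Appendix.

## II. Problem Formulation

### A. Motion Model

The image motion $\boldsymbol p(t)\in\mathbb R^{n_p}$ is a measurable random process whose mean square is integrable over the exposure. Three nested classes are considered:

- *Arbitrary* motion satisfies no further condition and may be deterministic.
- *Gaussian* motion is a zero-mean Gaussian process, not necessarily stationary.
- *Stationary Gaussian* motion is also stationary and mean-square continuous.

The last class contains the model of [4], which is the steady-state output of an asymptotically stable system

$$\dot{\boldsymbol x}=\boldsymbol A\boldsymbol x+\boldsymbol B\boldsymbol u,\qquad \boldsymbol p=\boldsymbol C\boldsymbol x, \tag{1}$$

provided that the white noise $\boldsymbol u$ is Gaussian. Throughout, $Z$ is a standard normal variable and $\operatorname{sinc}x=\sin x/x$.

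### B. Smear, Jitter, and Their Covariances

For an exposure of duration $T$ centered at $t_0$, let $\tau=(t-t_0)/T$ and $\langle f\rangle=\int_{-1/2}^{1/2}f\,d\tau$. The decomposition of [3, 4] into displacement, smear, and jitter is

$$\boldsymbol p=\langle\boldsymbol p\rangle+\tau\bar{\boldsymbol s}+\boldsymbol\psi,\qquad \bar{\boldsymbol s}=12\langle\tau\boldsymbol p\rangle .$$

The smear and jitter covariances are $\boldsymbol\Sigma_{\rm S}=\mathbb E[\bar{\boldsymbol s}\bar{\boldsymbol s}^\top]$ and $\boldsymbol\Sigma_{\rm J}=\mathbb E\langle\boldsymbol\psi\boldsymbol\psi^\top\rangle$. They are second moments, so they include any mean motion.

### C. Image Motion MTF

At spatial frequency $\boldsymbol\xi$, the optical transfer function of one exposure is

$$H=H(\boldsymbol\xi)=\langle e^{i\phi}\rangle,\qquad \phi=-2\pi\boldsymbol\xi^\top\boldsymbol p,$$

and the MTF is $|H|$. With $\ell(\tau)=\sqrt{12}\,\tau$, the phase decomposes as

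$$\phi=\langle\phi\rangle+X\ell+\chi,\qquad X=\langle\phi\ell\rangle,\qquad \langle\chi\rangle=\langle\chi\ell\rangle=0. \tag{2}$$

The covariances enter through

$$a=\mathbb EX^2=\frac{4\pi^2}{12}\boldsymbol\xi^\top\boldsymbol\Sigma_{\rm S}\boldsymbol\xi,\qquad b=\mathbb E\langle\chi^2\rangle=4\pi^2\boldsymbol\xi^\top\boldsymbol\Sigma_{\rm J}\boldsymbol\xi. \tag{3}$$

For zero mean smear, the product of the statistical smear and jitter MTFs of [3] is

$$M_{\rm st}(a,b)=M_{\rm S}(a)\,e^{-b/2},\qquad M_{\rm S}(a)=\langle e^{-a\ell^2/2}\rangle=\sqrt{\frac{\pi}{6a}}\operatorname{erf}\sqrt{\frac{3a}{2}}. \tag{4}$$

Requirements usually apply to a band of frequencies. For a matrix $\boldsymbol F\ne\boldsymbol0$, let $H_{\min}$ be the minimum of $|H(\boldsymbol\xi)|$ over the ellipse $\{\boldsymbol F\boldsymbol r:\|\boldsymbol r\|\le1\}$. The parameters of this band are

$$a=\frac{4\pi^2}{12}\operatorname{tr}(\boldsymbol F^\top\boldsymbol\Sigma_{\rm S}\boldsymbol F),\qquad b=4\pi^2\operatorname{tr}(\boldsymbol F^\top\boldsymbol\Sigma_{\rm J}\boldsymbol F). \tag{5}$$

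When $\boldsymbol F=\boldsymbol\xi$, the band is a line segment and Eq. (5) reduces to Eq. (3).

## III. Computation of the Worst-Case MTF

Minimizing the MTF over paths is not a convex problem. It becomes convex when the squared phase is taken as the unknown. The same convexity converts a bound for each path into sharp bounds for random paths.

### A. Convex Form

Let $c(y)=\cos\min(\sqrt y,\pi)$ for $y\ge0$. Its derivative is $-\frac12\operatorname{sinc}\min(\sqrt y,\pi)$. Hence $c$ is convex and nonincreasing, and it is strictly convex on $[0,\pi^2]$. Also, $\cos x\ge c(x^2)$ for all real $x$. For $a,b\ge0$ define

$$G(a,b)=\inf\left\{\langle c(y)\rangle:\ y(\tau)\ge0,\ \ \langle y\rangle\le a+b,\ \ \langle|\ell|\sqrt y\rangle\ge\sqrt a\right\} \tag{6}$$

and $M_{\rm wc}=\max(G,0)$. Jensen's inequality and the feasible point $y=(a+b)\ell^2$ give

$$\cos\min\left(\sqrt{a+b},\tfrac\pi2\right)\le M_{\rm wc}(a,b)\le\operatorname{sinc}\min\left(\sqrt{3(a+b)},\pi\right). \tag{7}$$

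**Lemma 1.** *The functions $G$ and $M_{\rm wc}$ are jointly convex and nonincreasing in each argument. Every square-integrable path satisfies $|H|\ge M_{\rm wc}(X^2,\langle\chi^2\rangle)$.*

*Proof.* The functional

$$\langle|\ell|\sqrt y\rangle^2=\iint|\ell(\tau)\ell(\tau')|\sqrt{y(\tau)y(\tau')}\,d\tau\,d\tau'$$

is concave in $y$ because the geometric mean is concave. The feasible triples $(y,a,b)$ therefore form a convex set, and $G$ is convex. A bounded convex function on a half-line is nonincreasing. Both properties pass to $M_{\rm wc}$.

For a given path, $y=(\phi-\langle\phi\rangle)^2$ is feasible for $(X^2,\langle\chi^2\rangle)$, and $|H|\ge\langle\cos(\phi-\langle\phi\rangle)\rangle\ge\langle c(y)\rangle$. ∎

### B. Extremal Motion

**Lemma 2.** *For all $a,b\ge0$ there is an odd function $f$ with*

$$\langle f\ell\rangle^2=a,\qquad\langle f^2\rangle=a+b,\qquad \min_{0\le\theta\le1}|\langle\cos\theta f\rangle|=M_{\rm wc}(a,b).$$

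*If $G(a,b)\ge0$, then $M_{\rm wc}(a,b)=\langle\cos f\rangle$, where:*

1. *for $a\le3b$, $f$ is a square wave with $|f|=\sqrt{a+b}$;*
2. *for $b=0$, $f=\sqrt a\,\ell$;*
3. *for $0<3b<a$ and $\tau>0$, $f(\tau)$ is the root in $(0,\pi]$ of Kepler's equation*

$$f-\gamma\sin f=2\kappa\tau, \tag{8}$$

*with constants $\gamma>0$ and $0<\kappa\le\pi$ chosen to match $a$ and $b$.*

*Proof.* First assume $G(a,b)\ge0$. We use the fact that

$$\langle c(4\kappa^2\tau^2)\rangle<\int_0^1\cos\pi x\,dx=0\qquad\text{for }\kappa>\pi. \tag{9}$$

In case 1, the constant $y=a+b$ is feasible because $\langle|\ell|\rangle^2=3/4$. It is optimal by Jensen's inequality, so $\sqrt{a+b}\le\pi/2$. Take $f=\sqrt{a+b}\,\operatorname{sgn}(\tau)\operatorname{sgn}(|\tau|-\tau_1)$. By continuity, some $\tau_1\in[0,1/2]$ gives $\langle f\ell\rangle=\sqrt a$.

In case 2, the Cauchy–Schwarz inequality shows that $y=a\ell^2$ is the only feasible point. Equation (9) gives $|f|\le\pi$.

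In case 3, take a minimizing sequence. Rearrange each $g=\sqrt y$ to be even and nondecreasing in $|\tau|$, which preserves the cost and feasibility. By Helly's selection theorem, a subsequence converges almost everywhere. It is bounded in $L^2$, so it also converges weakly. The limit $g$ is feasible, and it is optimal by bounded convergence.

The point $y=(a+b/2)\ell^2$ satisfies both integral constraints strictly. Hence there are Lagrange multipliers $\lambda,\mu\ge0$, satisfying complementary slackness, such that for almost every $\tau$ the value $g(\tau)$ minimizes

$$c(g^2)+\tfrac12\lambda g^2-\mu|\ell(\tau)|g\qquad\text{over }g\ge0.$$

If $\lambda=0$, a minimum exists only for $\mu=0$, and then $G=-1$. If $\lambda>0$ and $\mu=0$, the minimizer is unique and independent of $\tau$. No constant is feasible when $a>3b$. Thus $\lambda,\mu>0$, and both constraints hold with equality.

For $\tau\neq0$ the minimizer is positive, so it satisfies

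$$g-\gamma\sin\min(g,\pi)=2\kappa|\tau|,\qquad\gamma=1/\lambda,\quad\kappa=\sqrt3\,\mu/\lambda.$$

Therefore $g\ge2\kappa|\tau|$, with equality wherever $g\ge\pi$. Equation (9) forces $\kappa\le\pi$, and hence $g\le\pi$. The root is unique because $1-\gamma\operatorname{sinc}g$ is increasing on $(0,\pi]$. Take $f=g\operatorname{sgn}\tau$.

In all three cases $|f|\le\pi$. Thus $\langle\cos\theta f\rangle$ is nonincreasing on $[0,1]$ and ends at $G(a,b)$, as required.

Now assume $G(a,b)<0$. The function $\theta\mapsto G(\theta^2a,\theta^2b)$ is continuous for $\theta>0$ and tends to one as $\theta\to0$. It therefore vanishes at some $\theta_0\in(0,1)$. Divide the function constructed for $(\theta_0^2a,\theta_0^2b)$ by $\theta_0$. ∎

### C. Mean Value and Confidence Levels

**Theorem 1.** *Let $a$ and $b$ be the band parameters of Eq. (5).*

*(i) For arbitrary motion, $\mathbb E[H_{\min}]\ge M_{\rm wc}(a,b)$.*

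*(ii) For arbitrary motion and $0<\delta<1$,*
$$\mathbb P\{H_{\min}\ge M_{\rm wc}(a/\delta,\,b/\delta)\}\ge1-\delta.$$

*(iii) For zero-mean Gaussian motion and $z>\sqrt2$,*
$$\mathbb P\{H_{\min}\ge M_{\rm wc}(z^2a,\,z^2b)\}\ge\mathbb P\{|Z|\le z\}.$$

*For every $(a,b)$, each statement becomes false in its class of motions if the value of $M_{\rm wc}$ is replaced by a larger number.*

*Proof.* Let $\hat a=4\pi^2\|\boldsymbol F^\top\bar{\boldsymbol s}\|^2/12$ and $\hat b=4\pi^2\langle\|\boldsymbol F^\top\boldsymbol\psi\|^2\rangle$. Their means are $a$ and $b$. At every frequency in the band, $X^2\le\hat a$ and $\langle\chi^2\rangle\le\hat b$. Lemma 1 gives $H_{\min}\ge M_{\rm wc}(\hat a,\hat b)$.

Fix $K\ge1$ and let $(-\alpha,-\beta)$ be a subgradient of $M_{\rm wc}$ at $(Ka,Kb)$. If $a$ or $b$ is zero, the corresponding random variable vanishes and that coordinate is omitted. Monotonicity gives $\alpha,\beta\ge0$. With $Q=\alpha\hat a+\beta\hat b$,

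$$H_{\min}\ge M_{\rm wc}(Ka,Kb)-(Q-K\,\mathbb EQ). \tag{10}$$

Taking expectations with $K=1$ proves (i). Markov's inequality with $K=1/\delta$ proves (ii).

For Gaussian motion, $Q$ is a nonnegative quadratic form. It has the distribution of $\sum\lambda_jZ_j^2$, where the $Z_j$ are independent standard normal variables and the $\lambda_j\ge0$ sum to $\mathbb EQ$. The inequality of [9], in the form [10, Theorem 2], states that finite sums of this type satisfy

$$\mathbb P\left\{\sum\lambda_jZ_j^2>K\sum\lambda_j\right\}\le\mathbb P\{Z^2>K\}\qquad\text{for }K>2.$$

It extends to infinite sums by monotone convergence. Equation (10) with $K=z^2$ proves (iii).

For optimality, let $f$ be given by Lemma 2 for $(Ka,Kb)$. Choose $\boldsymbol d$ with $\|\boldsymbol F^\top\boldsymbol d\|=1$ and a random amplitude $U$ with $\mathbb EU^2=1/K$. The motion $\boldsymbol p=Uf\boldsymbol d/(2\pi)$ has band parameters $(a,b)$, and

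$$H_{\min}=h(|U|),\qquad h(x)=\min_{0\le\theta\le x}|\langle\cos\theta f\rangle|.$$

The function $h$ is continuous and nonincreasing, with $h(1)=M_{\rm wc}(Ka,Kb)$. The choice $U=1$ gives equality in (i).

Given $m>h(1)$, choose $x<1$ close to one with $h(x)<m$. For (ii), let $U=x$ with probability $\delta/x^2$ and $U=0$ otherwise. For (iii), let $U=Z/z$. In both cases $\mathbb P\{H_{\min}\ge m\}$ is below the stated confidence level. ∎

When $a\le3b$, the guarantees depend only on $a+b$, which corresponds to the "smitter" of [3]. Thus separating smear from jitter can improve the worst case only when smear accounts for more than three quarters of $a+b$.

The extremal Gaussian motion is a fixed waveform with random amplitude and is not stationary. Part (iii) is valid for Eq. (1), but it is not claimed to be optimal within that smaller class.

## IV. The Statistical MTF as a Lower Bound

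The bounds of Theorem 1 vanish when $a+b$ is large. For Gaussian motion, the moments of the MTF have positive lower bounds at all frequencies. From here on, one frequency is fixed, $a$ and $b$ are given by Eq. (3), and $\|H\|_q=(\mathbb E|H|^q)^{1/q}$.

**Theorem 2.** *Consider zero-mean Gaussian motion, not necessarily stationary.*

*(i) Every such motion satisfies*

$$\mathbb E|H|\ge\max_{0<\theta\le1}\sqrt\theta\,e^{-(\theta a+b)/2}\ge\sqrt{\frac6{\pi e}}\;M_{\rm st}(a,b)>0.838\,M_{\rm st}(a,b). \tag{11}$$

*(ii) For $q>0$, the inequality $\|H\|_q\ge M_{\rm st}(a,b)$ holds for every such motion if and only if $q\ge7/5$.*

*(iii) For $0<q<1$, the infimum of $\|H\|_q/M_{\rm st}(a,b)$ is zero, even over the stable systems of Eq. (1).*

In particular, the root-mean-square MTF is never below the statistical MTF. Smear and jitter may be correlated, and the jitter need not be fast compared with the exposure.

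### A. Proof of Part (i)

Shifting the image does not change $|H|$. Hence, for every real $w$,

$$\mathbb E|H|\ge\operatorname{Re}\mathbb E\big[He^{-i\langle\phi\rangle-iwX}\big]=\langle e^{-V(\tau,w)/2}\rangle,\qquad V(\tau,w)=\mathbb E\big[(X(\ell-w)+\chi)^2\big]. \tag{12}$$

Fix $0<\theta<1$. Let $\tau$ be uniformly distributed and set $w=(1-\theta)\ell(\tau)+N$, where $N$ is an independent zero-mean normal variable with variance $\theta(1-\theta)$. Write $\mathbb E'$ for the average over $(\tau,N)$. Let $k(w|\tau)$ be the conditional density of $w$, and let $k_0$ be the zero-mean normal density with variance $1-\theta$.

Since $\mathbb E'w^2=1-\theta$, we have $\mathbb E'\log(k_0/k)=\frac12\log\theta$. Also $\ell-w=\theta\ell-N$, and the cross term in $V$ averages to zero because $\langle\chi\ell\rangle=0$. Therefore $\mathbb E'V=\theta a+b$. Integrate Eq. (12) against $k_0$ and apply Jensen's inequality:

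$$\mathbb E|H|\ge\mathbb E'\!\left[\frac{k_0}{k}e^{-V/2}\right]\ge\sqrt\theta\,e^{-(\theta a+b)/2}.$$

The value $\theta=1$ follows by continuity.

For $a\ge1$, take $\theta=1/a$ and use $M_{\rm S}(a)\le\sqrt{\pi/(6a)}$. For $a\le1$, take $\theta=1$. The function $e^{a/2}M_{\rm S}(a)=\langle e^{a(1-\ell^2)/2}\rangle$ is convex and is at most $\sqrt{\pi e/6}$ at $a=0$ and $a=1$. This proves Eq. (11). ∎

### B. Proof of Part (ii)

*Sufficiency.* It is enough to treat $q=7/5$. The case $a=0$ follows from Eq. (11). For $a>0$, set $Z=X/\sqrt a$ and write $\phi-\langle\phi\rangle=Zf+\zeta$, where $f$ is deterministic and $\zeta$ is independent of $Z$. Then

$$\langle f^2\rangle\ge\langle f\ell\rangle^2=a,\qquad\langle f^2\rangle+\mathbb E\langle\zeta^2\rangle=a+b.$$

For $0<\theta\le1$, the weight $W=\theta^{-1/2}e^{-(1/\theta-1)Z^2/2}$ changes the variance of $Z$ to $\theta$. By Jensen's inequality,

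$$\mathbb E[W|H|]\ge\big\langle e^{-(\theta f^2+\mathbb E\zeta^2)/2}\big\rangle\ge e^{-(\theta a+b)/2}.$$

A Gaussian integral gives $\|W\|_{7/2}=\theta^{-5/14}[(7-5\theta)/2]^{-1/7}$. Hölder's inequality then yields

$$\log\|H\|_{7/5}+\frac b2\ge L(a,\theta):=-\frac{\theta a}2+\frac5{14}\log\theta+\frac17\log\frac{7-5\theta}2.$$

Choose $\theta(a)=1-\frac25r$, where $r\in(0,5/2)$ is the positive root of

$$r=a\left(1+\tfrac35r-\tfrac25r^2\right). \tag{13}$$

For this choice, $\partial L/\partial\theta=0$ and $a\theta=r/(1+r)$. Consequently,

$$\frac{d}{da}L(a,\theta(a))=-\frac1{2a}\left(1-\frac1{1+r}\right).$$

Integration by parts in $M_{\rm S}(a)=\int_0^1e^{-3ax^2/2}dx$ gives

$$\frac d{da}\log M_{\rm S}(a)=-\frac1{2a}\left(1-\frac1\Phi\right),\qquad\Phi=\int_0^1e^{3a(1-x^2)/2}dx\ge1+a+\tfrac35a^2.$$

Both $L(a,\theta(a))$ and $\log M_{\rm S}(a)$ tend to zero as $a\to0$. It therefore suffices to show $r\le a+\frac35a^2$. This is immediate if $r\le a$. If $r>a$, Eq. (13) gives $r-a\le\frac35ar\le\frac35r^2$, so

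$$r-a-\tfrac35a^2=\tfrac35a(r-a)-\tfrac25ar^2\le\left(\tfrac9{25}-\tfrac25\right)ar^2<0.$$

*Necessity.* Let $\zeta$ be a Gaussian process with covariance $e^{-\beta|\tau-\tau'|}$, independent of $Z$, and set

$$\phi=\epsilon Z\ell+\epsilon\sqrt{3-\ell^2}\,\zeta.$$

As $\beta\to\infty$, dominated convergence shows that $(a,b)\to(\epsilon^2,2\epsilon^2)$ and that the conditional variance of $H$ given $Z$ tends to zero. Thus $e^{3\epsilon^2/2}H$ converges in mean square to

$$Y=\langle e^{\epsilon^2\ell^2/2}\cos(\epsilon Z\ell)\rangle=1+\tfrac12\epsilon^2(1-Z^2)+O\big(\epsilon^4(1+Z^4)\big),\qquad\mathbb EY=1.$$

For any real random variable $Y$ with mean one and any $0<q\le2$, Taylor's theorem gives

$$\mathbb E|Y|^q=1+\tfrac12q(q-1)\,\mathbb E(Y-1)^2+O\big(\mathbb E|Y-1|^3\big). \tag{14}$$

Hence $\|Y\|_q=1+\frac14(q-1)\epsilon^4+O(\epsilon^6)$. On the other hand, $\langle\ell^4\rangle=9/5$ gives

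$$e^{3\epsilon^2/2}M_{\rm st}(\epsilon^2,2\epsilon^2)=\langle e^{\epsilon^2(1-\ell^2)/2}\rangle=1+\tfrac1{10}\epsilon^4+O(\epsilon^6).$$

If $q<7/5$, then $(q-1)/4<1/10$. The inequality therefore fails for small $\epsilon$ and large $\beta$. ∎

### C. Proof of Part (iii)

Consider $n$ independent Gaussian tones,

$$\phi=\epsilon\sum_{j=1}^nR_j\cos(\Omega\omega_j\tau+\Theta_j).$$

Here $R_j^2$ is chi-square with two degrees of freedom, $\Theta_j$ is uniform, and the $\omega_j$ are rationally independent. As $\Omega\to\infty$, we have $(a,b)\to(0,n\epsilon^2)$. Weyl's equidistribution theorem gives $H\to\prod_jJ_0(\epsilon R_j)$, where $J_0$ is the Bessel function. Thus $\|H\|_q/M_{\rm st}\to\|Y\|_q^n$, with

$$Y=e^{\epsilon^2/2}J_0(\epsilon R_1)=1+\tfrac14\epsilon^2(2-R_1^2)+O\big(\epsilon^4(1+R_1^4)\big),\qquad\mathbb EY=1.$$

Equation (14) gives $\mathbb E|Y|^q=1+\frac18q(q-1)\epsilon^4+O(\epsilon^6)$. This is less than one for a fixed small $\epsilon$, so $\|Y\|_q^n\to0$ as $n\to\infty$.

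Finally, a Gaussian tone of frequency $\omega$ and variance $\epsilon^2$ is the mean-square limit on the exposure, as $\beta\downarrow0$, of the stationary output of

$$\boldsymbol A=\begin{bmatrix}-\beta&\omega\\-\omega&-\beta\end{bmatrix},\qquad\boldsymbol B=\epsilon\sqrt{2\beta}\,\boldsymbol I_2,\qquad\boldsymbol C=\begin{bmatrix}1&0\end{bmatrix}.$$

The quantities $a$, $b$, and $\|H\|_q$ are continuous under mean-square convergence. The infimum over stable systems is therefore also zero. ∎

By Markov's inequality, there are stable systems for which 99% of exposures have an MTF below 1% of $M_{\rm st}$. This construction requires large $b$, where both quantities are small.

## V. Individual Exposures of a Stationary System

A mean value can be dominated by a few unusually sharp exposures. The next theorem shows that, for stationary motion, the slow decay of the smear factor is shared by most exposures.

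**Theorem 3.** *There is an absolute constant $C$ with the following property. For every zero-mean stationary Gaussian motion, every exposure time, every fixed spatial frequency, and every $0<\delta\le1/2$, the inequality*

$$|H|\ge\frac1{\sqrt{1+a}}\exp\left[-C\left(b+\log\frac1\delta\right)\log\frac{2+b}\delta\right] \tag{15}$$

*holds with probability at least $1-\delta$.*

### A. Bounded Phase Variance

The following estimate is proved in the Appendix.

**Lemma 3.** *Let $\zeta$ be a zero-mean, mean-square continuous Gaussian process on a compact interval, with $\mathbb E\zeta(\tau)^2\le\sigma^2$. Let $Y=\int e^{i\zeta}d\mu$, where $\mu$ is a complex measure of total variation at most one. If $\mathbb E|Y|\ge m>0$ and $0<\epsilon\le1/2$, then $\mathbb P\{|Y|<\eta\}\le\epsilon$, where*

$$\eta=\exp\left(-100\,\Lambda\log\frac\Lambda\epsilon\right),\qquad\Lambda=\sigma^2+\log\frac8{m\epsilon}.$$

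Applying this lemma directly to $H$ would put the smear variance in the exponent. The proof of Theorem 3 applies it instead to the difference between two nearly coincident exposures.

### B. Proof of Theorem 3

Below, $C_1,C_2,\dots$ are absolute constants.

*Step 1: separate the slow motion.* Let $S$ be the spectral measure of $\phi(\tau)$. Then $a=\int w_{\rm S}\,dS$ and $b=\int w_{\rm J}\,dS$. Here $w_{\rm S}(\omega)=\langle\ell\sin\omega\tau\rangle^2$, and $w_{\rm J}(\omega)$ is the squared $L^2$ distance from $e^{i\omega\tau}$ to the affine functions.

For $|\omega|\le1$, we have $w_{\rm S}\ge\omega^2\operatorname{sinc}^2(1/2)/12\ge\omega^2/14$. The function $w_{\rm J}$ is continuous, is positive for $\omega\ne0$, and tends to one at infinity. It therefore has a positive lower bound on $|\omega|\ge1$.

Write $\phi=\phi_{\rm L}+\zeta$, where the independent stationary terms contain the frequencies $|\omega|\le1$ and $|\omega|>1$, respectively. Then

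$$v^2:=\mathbb E\dot\phi_{\rm L}^2\le14a,\qquad\sigma^2:=\mathbb E\zeta^2\le C_1b. \tag{16}$$

Suppose $v\le1$. Then $\phi-\phi_{\rm L}(0)$ has variance at most $\sigma^2+1$ on the exposure, and $\mathbb E|H|\ge e^{-(\sigma^2+1)/2}$. Lemma 3, applied to this process with $\epsilon=\delta$, gives Eq. (15). Assume from now on that $v>1$.

*Step 2: compare two exposures.* Let $H_h$ be the transfer function of the exposure delayed by $h$ in normalized time. For $0<\epsilon\le1/2$ and $0<h\le\epsilon^2/v$, define

$$Y_h=\frac{H_h-H_0}{2h}=\frac1{2h}\int_0^h\left(e^{i\phi(s+1/2)}-e^{i\phi(s-1/2)}\right)ds.$$

Let $Y_h^{\rm L}$ be the same expression with $\phi_{\rm L}$ in place of $\phi$. Since $\mathbb E|\phi_{\rm L}(\tau+s)-\phi_{\rm L}(\tau)|\le vs$,

$$\mathbb E\left|Y_h^{\rm L}-\tfrac12\left(e^{i\phi_{\rm L}(1/2)}-e^{i\phi_{\rm L}(-1/2)}\right)\right|\le\frac{vh}2\le\frac{\epsilon^2}2.$$

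The subtracted term has modulus $|\sin(D/2)|$, where $D=\phi_{\rm L}(1/2)-\phi_{\rm L}(-1/2)$. The variable $D$ is normal with variance

$$\int_{|\omega|\le1}4\sin^2(\omega/2)\,dS\ge0.9v^2>0.9.$$

Its density modulo $2\pi$ is thus bounded by an absolute constant, and $\mathbb P\{|\sin(D/2)|\le2\epsilon\}\le C_2\epsilon$. Markov's inequality now gives $\mathbb P\{|Y_h^{\rm L}|<\epsilon\}\le(C_2+1)\epsilon$.

Conditional on $\phi_{\rm L}$, the variable $Y_h$ has the form required by Lemma 3, and its mean is $e^{-\sigma^2/2}Y_h^{\rm L}$. On the event $|Y_h^{\rm L}|\ge\epsilon$, apply the lemma with $m=\epsilon e^{-\sigma^2/2}$. With the resulting $\eta$ and $C_3=C_2+2$,

$$\mathbb P\{|H_h-H_0|<2h\eta\}\le C_3\epsilon\qquad\text{for all }0<h\le\epsilon^2/v. \tag{17}$$

*Step 3: count the poor exposures.* Choose

$$\epsilon=\frac{\delta^2}{2C_3},\qquad n=\left\lceil\frac2\delta\right\rceil,\qquad h_0=\frac{\epsilon^2}{nv}.$$

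For $j=1,\dots,n$, let $\mathcal A_j$ be the event $|H_{jh_0}|<h_0\eta$. By stationarity, each has probability $P_0=\mathbb P\{|H|<h_0\eta\}$. Stationarity and Eq. (17) also give $\mathbb P(\mathcal A_j\cap\mathcal A_k)\le\delta^2/2$ for $j\ne k$. Therefore

$$(nP_0)^2\le\mathbb E\Big(\sum_j\mathbf 1_{\mathcal A_j}\Big)^2\le nP_0+\tfrac12n^2\delta^2.$$

This implies $P_0^2\le\frac12\delta P_0+\frac12\delta^2$, so $P_0\le\delta$.

By Eq. (16), $h_0\ge\delta^5/(C_4\sqrt a)$ and $\Lambda\le C_5(b+\log(1/\delta))$. Hence $h_0\eta$ is at least the right side of Eq. (15) for a suitable $C$. ∎

### C. Limits of the Result

The smear factor has the optimal order. Pure smear, $\phi=\sqrt a\,Z\ell$, has $|H|\le1/(\sqrt{3a}\,|Z|)$. Apart from displacement, it is the limit of a stationary tone with variance $12a/\omega^2$ as $\omega\to0$.

Theorem 2(iii) shows that the exponential in Eq. (15) cannot be replaced by $e^{-b/2}$ times a positive constant depending only on $\delta$. Whether the factor $\log(2+b)$ can be removed is not settled here. The constant $C$ is too large for numerical budgets, for which Theorem 1 should be used.

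Stationarity cannot be omitted. Choose an even function $f$ whose values, for uniform $\tau$, have density proportional to $\operatorname{sinc}^4x$. This density has finite variance, and its Fourier transform vanishes outside $[-4,4]$. The Gaussian motion $\phi=KZf$ has $a=0$ and finite $b$. However, $H=0$ whenever $|Z|\ge4/K$, and the probability of this event tends to one as $K\to\infty$.

## VI. Numerical Examples

### A. Requirement at the Nyquist Frequency

Suppose the image motion MTF along one axis must be at least $0.9$ up to $0.5$ cycles per pixel in 99.73% of exposures. Let $\sigma_p$ be the root-mean-square motion about the displacement, in pixels, so that $\sqrt{a+b}=\pi\sigma_p$. By Theorem 1(iii) and Eq. (7), every zero-mean Gaussian motion meets the requirement if $3\pi\sigma_p\le\arccos0.9$. Thus $\sigma_p\le0.0478$ is sufficient.

For pure jitter, setting $M_{\rm st}=0.9$ would allow $\sigma_p=0.146$. Consider a lightly damped mode that completes many cycles during the exposure. In the limit described in Section IV.C, $H=J_0(\sqrt b\,R_1)$. At $\sigma_p=0.146$, only 62% of its exposures reach the required MTF.

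This mode meets the 99.73% requirement only for $\sigma_p\le0.0593$. For pure jitter, restricting attention to LTI systems could therefore raise the allowance of Theorem 1 by at most about 24%.

### B. Multi-Input Multi-Output Example

The second output of the two-input, two-output example in [4] has smear variance $596.7$ and jitter variance $28.96$. Along this axis $a\le3b$, so $M_{\rm wc}$ equals the cosine expression in Eq. (7). Table 1 lists the guarantees that follow from these two numbers.

**Table 1. Lower bounds on the MTF, rounded to three decimals**

| $2\pi\xi$ | $a$ | $b$ | RMS, Gaussian ($M_{\rm st}$) | Mean, Gaussian | Mean, arbitrary | 99.73% level, Gaussian |
|---|---|---|---|---|---|---|
| 0.02 | 0.020 | 0.012 | 0.984 | 0.984 | 0.984 | 0.862 |
| 0.05 | 0.124 | 0.072 | 0.908 | 0.906 | 0.903 | 0.238 |
| 0.10 | 0.497 | 0.290 | 0.691 | 0.675 | 0.632 | 0 |
| 0.20 | 1.989 | 1.158 | 0.283 | 0.241 | 0 | 0 |

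The statistical MTF is close to the guaranteed mean at low frequencies. The level guaranteed with high confidence is much lower. By Theorem 1, improving the last column requires information about the Gaussian motion beyond its smear and jitter variances.

## VII. Conclusion

This Note determines the best mean and high-confidence guarantees that the smear and jitter parameters of a frequency band provide for the smallest MTF of a single exposure. The guarantees cover both arbitrary and zero-mean Gaussian motion, and they can be evaluated directly from the covariances computed in [4].

For zero-mean Gaussian motion, the statistical MTF is conservative for the root-mean-square MTF and overstates the mean MTF by less than a factor of $1.2$. At large jitter it can overstate the MTF of a typical exposure by an arbitrarily large factor. For stationary Gaussian motion, most exposures nevertheless retain a smear factor of the predicted order. The best constants within the stationary class remain open.

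## Appendix: Proof of Lemma 3

Two published results are used.

**Localization [12].** If $g_1,g_2$ are lower semicontinuous integrable functions on $\mathbb R^n$ with positive integrals, then there are points $\boldsymbol x_0,\boldsymbol x_1$ and an affine function $l\ge0$ on $[0,1]$ such that

$$\int_0^1l(s)^{n-1}g_j\big((1-s)\boldsymbol x_0+s\boldsymbol x_1\big)\,ds>0,\qquad j=1,2.$$

**Minimum modulus [13, Chap. I, Theorem 11].** Let $g$ be holomorphic on $|z|\le2er$, with $g(0)=1$ and maximum modulus $M$, and let $0<\gamma\le3e/2$. Then

$$\log|g(z)|\ge-\left(2+\log\frac{3e}{2\gamma}\right)\log M$$

on $|z|\le r$, outside a family of disks whose radii sum to at most $4\gamma r$.

Suppose that $\mathbb P\{|Y|<\eta\}>\epsilon$. Expand $\zeta(\tau)=\sum_jh_j(\tau)Z_j$ in independent standard normal variables, so that $\sum_jh_j^2\le\sigma^2$. Truncating the series gives variables $Y_n(Z_1,\dots,Z_n)$ that converge to $Y$ in mean. For large $n$,

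$$\mathbb E|Y_n|>m/2,\qquad\mathbb P\{|Y_n|<\eta\}>\epsilon.$$

Apply localization to $|Y_n|-m/2$ and $\mathbf 1_{\{|Y_n|<\eta\}}-\epsilon$, each multiplied by the standard normal density. The resulting segment is not a point, because $\eta<m/2$. Parameterize it by arc length $x$, and let $f$ be the restriction of $Y_n$ to its line. We obtain a probability measure $\nu$, with a density $\rho$ for which $\rho(x)e^{x^2/2}$ is log-concave, such that

$$\int|f|\,d\nu>m/2,\qquad\nu\{|f|<\eta\}>\epsilon. \tag{A1}$$

The function $f$ is entire and satisfies $|f(x+iy)|\le e^{\sigma|y|}$.

Place the origin at the maximum $\rho_0$ of $\rho$. For all $R>0$,

$$\nu\{|x|>R\}\le\min\big(e^{-\rho_0R},\,e^{-R^2/2}\big).$$

The first bound holds because, on each side of the origin, the hazard rate of a log-concave density is nondecreasing and starts at or above $\rho_0$. The second holds because $\rho(x)e^{x^2/2}$ is nonincreasing away from the origin, so $|x|$ is stochastically dominated by $|Z|$.

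Take $R=\min(\Lambda/\rho_0,\sqrt{2\Lambda})$. Then $\nu\{|x|>R\}\le e^{-\Lambda}\le m\epsilon/8$. Since $|f|\le1$ on the real line, Eq. (A1) gives a point $x_*\in[-R,R]$ with $|f(x_*)|\ge m/4\ge e^{-\Lambda}$.

Apply the minimum modulus theorem to $f(x_*+z)/f(x_*)$ with $r=2R$ and $\gamma=\epsilon/(32\Lambda)$. Since $\sigma\le\sqrt\Lambda$,

$$\log M\le4e\sigma R+\Lambda\le17\Lambda.$$

The excluded disks cover a length of at most $16\gamma R$ on the real line. Their $\nu$-measure is at most $16\gamma R\rho_0\le\epsilon/2$. Elsewhere in $[-R,R]$,

$$\log|f|\ge-\Lambda-17\Lambda\left(2+\log\frac{48e\Lambda}\epsilon\right)\ge-100\,\Lambda\log\frac\Lambda\epsilon=\log\eta,$$

where the second inequality uses $\Lambda/\epsilon\ge2\log16$. Thus $\nu\{|f|<\eta\}\le\epsilon/2+\epsilon/8$, which contradicts Eq. (A1). ∎
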